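# Learning DNF Formulas in Polynomial Time with Nearly Logarithmic Query Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership queries make DNF formulas learnable in polynomial time under the uniform distribution, but the classical algorithms query points far from every training example. Awasthi, Feldman, and Kanade introduced *local* queries, which must lie in a small Hamming ball around an example. They learned polynomial-size DNF formulas with radius $O(\log n)$ in time $n^{O(\log\log n)}$, and left polynomial time open.

For every $\gamma\in(0,1]$, we give a learner with radius $O(\log^{1+\gamma}n)$ that runs in time $n^{O(1/\gamma)}$. It succeeds under the uniform distribution and, more generally, under every unknown smooth Markov random field of bounded degree. No mixing assumption is needed.

Our main tool is a search for large Fourier coefficients that trades radius against time. We prove that its tradeoff is optimal among searches guided only by locally measurable Fourier weights. Polynomial time at radius exactly $O(\log n)$ remains open.

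## 1 Introduction

**Learning DNF formulas with queries.** The learnability of DNF formulas has been a central question since Valiant defined the PAC model [Val84]. From uniform random examples, formulas of polynomial size can be learned in time $n^{O(\log n)}$ [Ver90]. Membership queries do much better: Jackson's Harmonic Sieve runs in polynomial time [Jac97]. Its queries are spent finding large Fourier coefficients by the method of Goldreich and Levin [GL89] and Kushilevitz and Mansour [KM93].

That method compares the target's values at points that may differ in a constant fraction of their coordinates. If one point is a natural example, the other need not resemble it at all. A labeler who can judge a slightly edited record may have nothing useful to say about a record half of whose entries have been replaced.

**Local queries.** Awasthi, Feldman, and Kanade [AFK13] modeled this restriction directly. A learner of *radius* $r$ receives random labeled examples and may query any point within Hamming distance $r$ of one of them. Radius $0$ is PAC learning, and radius $n$ is learning with unrestricted queries. We ask how small the radius can be if DNF formulas are to remain learnable in polynomial time.

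### 1.1 Prior work of [AFK13]

With radius $O(\log n)$, [AFK13] learn sparse polynomials in polynomial time under all *smooth* distributions, in which flipping one bit changes a point's probability by at most a constant factor. They also learn polynomial-size decision trees under smooth product distributions. For DNF formulas their guarantee is weaker.

**[AFK13]'s DNF learner.** *Polynomial-size DNF formulas can be learned under the uniform distribution with radius $O(\log n)$ in time $n^{O(\log\log n)}$.*

They leave open whether logarithmically local queries suffice for polynomial time.

### 1.2 Shortcomings of [AFK13]'s DNF learner

1. **Its running time is superpolynomial.** Section 3.1 gives a formula on which its search rule retains $n^{\Omega(\log\log n)}$ candidates, so a sharper analysis would not help. To our knowledge, no published algorithm achieves polynomial time with any polylogarithmic radius.

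2. **It assumes independent features.** Local queries are meant to keep the learner near realistic data, and realistic data have correlated coordinates.

## 2 This work

We remove both shortcomings with an arbitrarily small increase in the exponent of the radius.

> **Theorem 1 (Informal; see Theorem 7.1).** For every $\gamma\in(0,1]$, DNF formulas with $s$ terms over $n$ variables can be learned to error $\varepsilon$ with radius $O(\log^{1+\gamma}(s/\varepsilon))$ in time
> $$\mathrm{poly}(n)\cdot(s/\varepsilon)^{O(1/\gamma)}.$$
> This holds under every unknown smooth Markov random field of bounded degree.

The theorem covers the uniform distribution and product distributions with biases bounded away from $0$ and $1$. It also covers bounded-degree Ising models with bounded parameters, at any fixed temperature.

**A tradeoff between radius and time.** Suppose that $s$ and $1/\varepsilon$ are polynomial in $n$. For every $2\le K\le\log n$, we obtain
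$$
\text{radius }O(K\log n)\qquad\text{and}\qquad\text{time }n^{O(\log\log n/\log K)}.
$$
Constant $K$ recovers the bounds of [AFK13], and $K=\log^\gamma n$ gives polynomial time.

**The remaining gap.** We do not obtain polynomial time at radius $O(\log n)$, which is the literal question in [AFK13]. Theorem 8.1 identifies an obstacle. Both their search and ours choose candidates by measuring the total Fourier weight of certain families of sets. Among all procedures that use only this information, our tradeoff is optimal for general functions of polylogarithmic degree. Removing $\gamma$ therefore requires other information, or properties of DNF formulas beyond their low-degree concentration.

### 2.1 Other related work

**Restricted queries.** Bshouty, Mossel, O'Donnell, and Servedio [BMOS05] learn DNF formulas from a random walk on the cube. Their algorithm also compares points that are far apart. Bary-Weisberg, Daniely, and Shalev-Shwartz [BDS20] study local queries without distributional assumptions. They show that even radius $n^{0.99}$ does not help for general DNF formulas in that setting.

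**Learning from the spectrum.** Building on [Jac97], Kalai, Samorodnitsky, and Teng [KST09] and Feldman [Fel12] showed that the large low-degree Fourier coefficients of a DNF formula suffice to learn it. Section 7.3 adapts Feldman's argument. The clipped updates used there also appear in [TTV09].

**Correlated distributions.** Heidari and Khardon [HK25] learn DNF formulas with unrestricted queries under a class of tree-structured Bayesian networks. Chandrasekaran, Gaitonde, Moitra, and Vasilyan [CGMV26] and Feng, Yang, Yu, and Zhang [FYYZ26] give quasipolynomial-time learners for $\mathsf{AC}^0$ under graphical models with suitable mixing or local sampling properties. We share with these last two works the idea of transferring Fourier bounds through a sampler. Our sampler starts from the distribution itself, so it does not have to mix.

## 3 Technical Overview

We first discuss the uniform distribution, with $s$ and $1/\varepsilon$ polynomial in $n$. It suffices to find every set $S$ of size $O(\log n)$ with $\widehat f(S)^2\ge\tau$, for an inverse-polynomial threshold $\tau$. For disjoint sets $A$ and $Z$, define
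$$
W(A,Z)=\sum_{S\supseteq A,\ S\cap Z=\emptyset}\widehat f(S)^2 .
$$
This weight can be estimated with radius $|A|+|Z|$. Think of $A$ as the variables we have included in $S$, and of $Z$ as those we have excluded.

### 3.1 A review of [AFK13]'s search

The search of [AFK13] never excludes a variable. It extends $A$ in every possible way, retaining the extensions for which $W(A,\emptyset)\ge\tau$. Its radius is small, but a single large set in the spectrum keeps all of its small subsets alive.

For example, let $f$ be the OR of $m\ge2$ parities on disjoint blocks of $m$ variables. It has a DNF with $s=m2^{m-1}$ terms. Its coefficient on the union of the blocks has magnitude $2^{-m}\ge1/s$. If $\tau\le1/s^2$, the search retains all
$$
\binom{m^2}{m}\ge m^m=s^{\Omega(\log\log s)}
$$
sets of $m$ relevant variables.

### 3.2 A natural fix and why it is not local

We could instead split $(A,Z)$ into $(A\cup\{i\},Z)$ and $(A,Z\cup\{i\})$, as in [GL89, KM93]. The children divide their parent's weight, so at most $1/\tau$ nodes survive at each depth.

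However, the depth can be large under every choice of splitting variables. In the Tribes formula, each relevant variable has an inverse-polynomial singleton coefficient. To find them all, the path that always excludes must split on every relevant variable. The radius is then polynomial in $n$.

### 3.3 Our search

We choose between these two steps separately at each node.

> **At a node $(A,Z)$ of weight $W$:**
>
> 1. If including some variable $i$ retains weight at least about $W/K$, **split** on $i$.
> 2. Otherwise, **fan out** to $(A\cup\{i\},Z)$ for every unused variable $i$.

Each exclusion now removes an $\Omega(1/K)$ fraction of the weight. A surviving path therefore has $O(K\log(1/\tau))$ exclusions, which bounds the radius.

Each fan step divides the weight along a path by at least $K$. A surviving path therefore has $O(\log(1/\tau)/\log K)$ fan steps. Fan steps count the same Fourier set in several children, but a set of size at most $d$ is counted at most $d$ times. If the spectrum is concentrated up to degree $d$, the total overcounting is
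$$
d^{O(\log(1/\tau)/\log K)}=(1/\tau)^{O(\log d/\log K)}.
$$
For DNF formulas we may take $d=O(\log^2n)$. The overcounting is then polynomial whenever $K$ is a fixed positive power of $\log n$.

### 3.4 Extension to Markov random fields

We regard an example as the output of one sweep of Gibbs updates, started from a sample of the same distribution. The sweep is driven in part by a uniform seed, and we do Fourier analysis on that seed.

If updates are ordered by a proper coloring of the dependency graph, each seed bit affects only constantly many coordinates. Local changes to the seed are therefore local queries, and narrow terms remain functions of few bits. Smoothness lets us reserve seed values that force a coordinate to either sign. Finally, running the sweep backwards supplies a seed for any given example.

## 4 Discussion and Future Work

The main remaining question is whether radius $O(\log n)$ suffices for polynomial time. The functions in our lower bound are not known to have small DNF formulas, so that bound leaves either answer possible.

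A second question is whether Theorem 1 extends to all smooth distributions. We use bounded degree to learn the Gibbs updates and to limit how far a changed seed bit propagates. Neither step follows from smoothness alone.

## 5 Preliminaries

**Notation.** Logarithms are base $2$, except for $\ln$. We write $A+i$ for $A\cup\{i\}$ and $\chi_S(z)=\prod_{i\in S}z_i$. Targets map $\{\pm1\}^n$ to $\{0,1\}$, where $n\ge2$. The *width* of a term is its number of literals. We allow unit-cost real arithmetic and uniform sampling from $[0,1]$.

**Distributions.** For a distribution $D$ of full support, let $p_i(x)$ be the conditional probability that coordinate $i$ is $+1$, given the other coordinates of $x$.

**Definition 5.1 (Smooth bounded-degree fields).** The family $\mathcal D(\alpha,\Delta)$ consists of the distributions $D$ with the following properties.

- **Smoothness:** $D(x)\le\alpha D(x')$ whenever $x,x'$ differ in one coordinate.
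- **Bounded degree:** There is a graph on $[n]$ of maximum degree at most $\Delta$ such that $p_i$ depends only on the neighborhood $\Gamma(i)$.

Put $c=1/(1+\alpha)$. Smoothness gives $p_i(x)\in[c,1-c]$, so every assignment to $j$ coordinates has probability at least $c^j$. We treat $\alpha$ and $\Delta$ as known constants. Hidden constants and polynomial degrees may depend on them, but never on $\gamma$ or $K$.

**Fourier weights.** We consider functions $G(\omega,z)\in[-1,1]$, where $z$ is uniform in $\{\pm1\}^N$ and $\omega$ is an independent auxiliary random variable. We call this joint distribution the *ideal law*. Writing $G_\omega=G(\omega,\cdot)$, define
$$
\mu_G(S)=\mathbb E_\omega\big[\widehat{G_\omega}(S)^2\big],
\qquad
W(A,Z)=\sum_{S\supseteq A,\ S\cap Z=\emptyset}\mu_G(S).
$$
By Parseval's identity, $\sum_S\mu_G(S)\le1$.

**Fact 5.2 (Measuring a weight).** Let $A,Z$ be disjoint, and obtain $z'$ by resampling the coordinates of $z$ in $A\cup Z$. Then
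$$
W(A,Z)=\mathbb E\big[G(\omega,z)G(\omega,z')\chi_A(z)\chi_A(z')\big].
$$

*Proof.* Fix $\omega$ and expand both copies of $G_\omega$. The expectation of $\chi_{S\triangle A}(z)\chi_{S'\triangle A}(z')$ is $1$ if $S=S'$, $A\subseteq S$, and $S\cap Z=\emptyset$. Otherwise it is $0$. ∎

**Definition 5.3 (Local access).** An algorithm has *$\eta$-accurate access* to $G$ if it can draw independent pairs $(\omega,z)$ from a law within total variation distance $\eta$ of the ideal law. For each drawn pair it may evaluate $G(\omega,z')$ at points $z'$ of its choice. Its *radius* is the largest distance between such a $z'$ and the corresponding $z$.

We use one result about the spectra of DNF formulas.

**Fact 5.4 ([Man95]; see [O'D14, Section 4.4]).** There is an absolute constant $C$ such that, for every DNF $g$ of width at most $w$ and every $\beta\in(0,1/2]$,
$$
\sum_{|S|>Cw\log(1/\beta)}\widehat g(S)^2\le\beta.
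$$

## 6 Our local Fourier search and its analysis

**Theorem 6.1 (Local search for large coefficients).** Let $t,d\ge1$ be integers, $K\ge2$, and $\tau,\delta\in(0,1)$. Suppose that
$$
\sum_{|S|>d}\mu_G(S)\le\tau/8,
$$
and that we have $\eta$-accurate access to $G$ with $\eta\le\tau/(128K)$. Define
$$
H=t+\lfloor4K\ln(4/\tau)\rfloor,
\qquad
M=(H+1)\cdot\frac8\tau\cdot\left(\frac4\tau\right)^{\log d/\log K}.
$$
There is an algorithm of radius at most $H+1$ that runs in time $\mathrm{poly}(N,K,M,\log(1/\delta))$ and returns at most $M$ sets. With probability at least $1-\delta$, they include every $S$ with $|S|\le t$ and $\mu_G(S)\ge\tau$.

The algorithm follows. Each estimate $\widetilde W$ is an empirical average of the expression in Fact 5.2, with target accuracy $\zeta=\tau/(32K)$.

> **LocalSearch$(G,t,\tau,d,K)$**
>
> A node $(A,Z)$ is *admitted* if $|A|\le t$ and $\widetilde W(A,Z)\ge\tau/2$. Begin with the root $(\emptyset,\emptyset)$, and process each admitted node as follows.
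>
> 1. Add $A$ to the output list.
> 2. Estimate $W(A+i,Z)$ and $W(A,Z+i)$ for every $i\notin A\cup Z$.
> 3. **Split.** If some such $i$ has $\widetilde W(A+i,Z)\ge\widetilde W(A,Z)/(2K)$, choose one and create the children $(A+i,Z)$ and $(A,Z+i)$.
> 4. **Fan.** Otherwise, create the child $(A+i,Z)$ for every $i\notin A\cup Z$.
>
> Halt early if about to process a node of depth greater than $H$, or more than $M$ nodes in total.

We regard the nodes as a tree, counting a pair separately each time it is created. The depth of $(A,Z)$ is $|A|+|Z|$.

The halting rule ensures radius at most $H+1$ and at most $1+2NM$ estimates. Each estimate has bias at most $2\eta\le\zeta/2$. By Hoeffding's inequality, $O(\zeta^{-2}\log(NM/\delta))$ fresh samples per estimate make all estimates $\zeta$-accurate with probability at least $1-\delta$. This gives the stated running time.

For the rest of this section, assume that all estimates are accurate. Every admitted node then has weight at least $\tau/4$. Every created node with $|A|\le t$ and weight at least $\tau$ is admitted.

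### 6.1 Efficiency of LocalSearch

**Lemma 6.2 (Size of the search tree).** Every admitted node has depth at most $H$, and at most $M$ nodes are admitted. In particular, the algorithm does not halt early.

We first bound the loss of weight along an edge.

**Claim 6.3 (Progress along edges).** Let $(A,Z)$ be a processed node of weight $W$.

1. If it splits on $i$, then $W(A,Z+i)\le(1-\frac1{4K})W$.
2. If it fans, then every child has weight at most $W/K$.

*Proof.* Since $W\ge\tau/4$, we have $\zeta\le W/(8K)$. At a split,
$$
W(A+i,Z)\ge\frac{W-\zeta}{2K}-\zeta\ge\frac W{2K}-2\zeta\ge\frac W{4K}.
$$
The two children have total weight $W$, which proves the first statement. At a fan, every unused $i$ satisfies
$$
W(A+i,Z)<\frac{W+\zeta}{2K}+\zeta\le\frac W{2K}+2\zeta\le\frac WK.
$$
This proves the second. ∎

*Proof of Lemma 6.2.* Let $v=(A,Z)$ be admitted, and let $\phi(v)$ count the fan steps on the path to $v$. Weights never increase along this path. They start at most $1$ and end at least $\tau/4$. Claim 6.3 therefore gives
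$$
\frac\tau4\le e^{-|Z|/(4K)}K^{-\phi(v)}.
$$
Consequently,
$$
|Z|\le4K\ln(4/\tau)
\qquad\text{and}\qquad
\phi(v)\le\frac{\log(4/\tau)}{\log K}. \tag{1}
$$
Since $|A|\le t$, the depth of $v$ is at most $H$.

Let $W^{\le d}(v)$ be the part of its weight contributed by sets of size at most $d$, and define
$$
\Psi(v)=W^{\le d}(v)\,d^{-\phi(v)}.
$$
At a split, the children's potentials sum to $\Psi(v)$. At a fan,
$$
\sum_{i\notin A\cup Z}W^{\le d}(A+i,Z)
=\sum_{\substack{S\supseteq A,\ S\cap Z=\emptyset\\|S|\le d}}|S\setminus A|\,\mu_G(S)
\le d\,W^{\le d}(v).
$$
Since $\phi$ increases by one, the children's potentials sum to at most $\Psi(v)$. By induction, the total potential at each depth is at most $1$.

The tail assumption gives $W^{\le d}(v)\ge\tau/4-\tau/8$ for every admitted node. Together with (1), this implies
$$
\Psi(v)\ge\frac\tau8\left(\frac4\tau\right)^{-\log d/\log K}=\frac{H+1}{M}.
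$$
Thus each of the $H+1$ possible depths contains at most $M/(H+1)$ admitted nodes. ∎

### 6.2 Correctness of LocalSearch

**Lemma 6.4 (Every large coefficient is found).** If $|S|\le t$ and $\mu_G(S)\ge\tau$, then $S$ is output.

*Proof.* Call $(A,Z)$ *consistent* if $A\subseteq S$ and $Z\cap S=\emptyset$. A consistent node has $|A|\le t$ and weight at least $\tau$. Once created, it is admitted and, by Lemma 6.2, processed. The root is consistent.

Take a deepest consistent node, and suppose that $A\ne S$. If the node splits on $i$, one child is consistent, according to whether $i\in S$. If it fans, then $(A+i,Z)$ is consistent for any $i\in S\setminus A$. Both cases contradict the choice of node. Hence $A=S$. ∎

Lemmas 6.2 and 6.4 complete the proof of Theorem 6.1.

## 7 Learning DNF formulas over Markov random fields

**Theorem 7.1 (Our DNF learner).** Fix $\alpha\ge1$ and an integer $\Delta\ge0$. Let $s\ge1$, $\varepsilon,\delta\in(0,1)$, $\ell=\log(4s/\varepsilon)$, and $2\le K\le\ell$. There is a learner with radius $O(K\ell)$ and running time
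$$
\mathrm{poly}(n,\log(1/\delta))\cdot(4s/\varepsilon)^{O(\log\ell/\log K)}
$$
with the following guarantee. For every unknown $D\in\mathcal D(\alpha,\Delta)$ and every DNF $f$ with at most $s$ terms, with probability at least $1-\delta$ it outputs a hypothesis $h$ satisfying $\Pr_{y\sim D}[h(y)\ne f(y)]\le\varepsilon$.

Theorem 1 is the case $K=\max\{2,\ell^\gamma\}$. We construct the seed representation in Section 7.1, give the learner in Section 7.2, and prove its correctness in Section 7.3.

### 7.1 Local generators

A *seed* $z$ consists of blocks $z_1,\dots,z_n\in\{\pm1\}^k$. A block *forces* $\sigma\in\{\pm1\}$ if all its bits equal $\sigma$.

**Definition 7.2 (Local generator).** A *$(k,b,\eta)$-generator* for $D$ consists of a deterministic map $\Phi(\omega,z)\in\{\pm1\}^n$ and a randomized map $\mathrm{Inv}$, both computable in $\mathrm{poly}(n)$ time, with the following properties.

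- **Forcing:** If $z_i$ forces $\sigma$, then $\Phi(\omega,z)_i=\sigma$.
- **Locality:** For each $\omega$, every output coordinate depends on at most $b$ seed bits, and every seed bit affects at most $b$ output coordinates.
- **Inversion:** $\mathrm{Inv}(y)$ returns $(\omega,z)$ with $\Phi(\omega,z)=y$. For every $y$ and $I\subseteq[n]$, the probability that $z_i$ forces $y_i$ for all $i\in I$ is at least $2^{-k|I|}$.
- **Uniformity:** For $y\sim D$, the law of $\mathrm{Inv}(y)$ is within total variation distance $\eta$ of an ideal law, under which $z$ is uniform and independent of $\omega$.

The identity map is a $(1,1,0)$-generator for the uniform distribution. Readers interested only in that case can continue at Section 7.2.

**Lemma 7.3 (Constructing a generator).** There are constants $k,b$, depending only on $\alpha,\Delta$, such that a $(k,b,\eta)$-generator for an unknown $D\in\mathcal D(\alpha,\Delta)$ can be constructed from unlabeled examples. The construction takes time $\mathrm{poly}(n,1/\eta,\log(1/\delta))$ and succeeds with probability at least $1-\delta$.

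We first estimate the conditional probabilities, using an exhaustive neighborhood search in the style of [BMS08].

**Claim 7.4 (Estimating the conditionals).** In time $\mathrm{poly}(n,1/\beta,\log(1/\delta))$, with probability at least $1-\delta$, we can find functions $\widetilde p_i$ with values in $[c,1-c]$ and $\|\widetilde p_i-p_i\|_\infty\le\beta$. Each is given as a table on a subset of $\Gamma(i)$.

*Proof.* Put $\kappa=\beta/(3+6\Delta)$. For every $i$ and every $J\subseteq[n]\setminus\{i\}$ with $|J|\le2\Delta$, estimate the table of probabilities that coordinate $i$ is $+1$ given the coordinates in $J$. Call the estimate $\widehat p_{i,J}$. Each conditioning event has probability at least $c^{2\Delta}$, so all entries can be made $\kappa$-accurate within the stated time and failure probability.

For each $i$, find $J$ with $|J|\le\Delta$ such that
$$
\|\widehat p_{i,J\cup J'}-\widehat p_{i,J}\|_\infty\le2\kappa
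\quad\text{for all }J'\subseteq[n]\setminus\{i\}\text{ with }|J'|\le\Delta.
$$
The set $\Gamma(i)$ passes this test. For any $J$ that passes, taking $J'=\Gamma(i)$ gives $\|\widehat p_{i,J}-p_i\|_\infty\le3\kappa$.

Discard each $j\in J$ whose flip never changes $\widehat p_{i,J}$ by more than $6\kappa$. This discards every $j\notin\Gamma(i)$. Obtain $\widetilde p_i$ by fixing the discarded coordinates to $+1$ and clipping to $[c,1-c]$. Its error is at most $3\kappa+6\Delta\kappa=\beta$. ∎

*Proof of Lemma 7.3.* Apply Claim 7.4 with $\beta=\eta/(2n)$. Join $i$ to each coordinate used by $\widetilde p_i$. The resulting graph is a subgraph of the true graph, so we can color it greedily with $\Delta+1$ colors. Renumber the coordinates in order of color. Choose the least $k\ge2$ with $2^{-k}\le c$.

**The forward map.** Let $\omega=(x,\lambda)\in\{\pm1\}^n\times[0,1]^n$. Compute $y=\Phi(\omega,z)$ in the order $i=1,\dots,n$. Define
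$$
q_i(+1)=\widetilde p_i(y_{<i},x_{>i}),\qquad q_i(-1)=1-q_i(+1).
$$
If $z_i$ forces $\sigma$, set $y_i=\sigma$. Otherwise, set $y_i=+1$ exactly when
$$
\lambda_i\le\frac{q_i(+1)-2^{-k}}{1-2^{1-k}}.
$$
The threshold lies in $[0,1]$, and a uniform pair $(z_i,\lambda_i)$ produces $y_i\sim q_i$.

Forcing holds by construction. For fixed $\omega$, dependence on the seed travels only along paths with strictly increasing colors. Such paths have at most $\Delta$ edges, so locality holds with $b=k(\Delta+1)^\Delta$.

**The inverse map.** Given $y$, draw $x_i\sim q_i$ in the order $i=n,\dots,1$. This is possible because $q_i$ depends only on $y_{<i}$ and $x_{>i}$. Then, independently for each $i$, draw a uniform pair $(z_i,\lambda_i)$ conditioned on forward step $i$ producing $y_i$.

We have $\Phi(\omega,z)=y$. Given $(x,y)$, the events that $z_i$ forces $y_i$ are independent and have probabilities $2^{-k}/q_i(y_i)\ge2^{-k}$. This proves inversion.

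**Uniformity.** In the ideal law, take $x\sim D$ and take $\lambda,z$ uniform, all independently. The forward and inverse experiments assign to $(x,y)$ the respective probabilities
$$
D(x)\prod_iq_i(y_i)
\qquad\text{and}\qquad
D(y)\prod_iq_i(x_i).
$$
If $q_i$ were defined from the true conditional $p_i$, these would be equal, since the ratios
$$
\frac{q_i(y_i)}{q_i(x_i)}=\frac{D(y_{\le i},x_{>i})}{D(y_{<i},x_{\ge i})}
$$
would telescope. Replacing $p_i$ by $\widetilde p_i$ moves each law by at most $n\beta$ in total variation distance, by coupling the steps one at a time. The two laws of $(x,y)$ are therefore within $2n\beta=\eta$. Both experiments have the same conditional law of $(z,\lambda)$ given $(x,y)$, which proves uniformity. ∎

### 7.2 The learner and its efficiency

Set $N=kn$ and
$$
w=\lceil2^k\ln(16s/\varepsilon)\rceil,\qquad
\theta=\frac{\varepsilon}{32s\,2^{kw}},\qquad
\tau=\frac{\theta^2}{16},\qquad
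\eta=\frac{\tau}{128KN}.
$$
With $C$ from Fact 5.4, also set
$$
w'=\lceil2^k\ln(32s/\tau)\rceil,\qquad d=\lceil Cbw'\log(32/\tau)\rceil.
$$
Then $w$, $w'$, and $\log(1/\tau)$ are $O(\ell)$, and $d=O(\ell^2)$.

Write $z(y;\xi)$ for the seed returned by $\mathrm{Inv}(y)$ when its internal randomness is $\xi$. Each randomized step below uses fresh samples and is run with failure probability $\delta'=\delta\theta^2/100$.

> **LocalLearn**
>
> 1. Construct a $(k,b,\eta)$-generator for $D$.
> 2. Set $\mathcal L_f\leftarrow$ LocalSearch$(f\circ\Phi,kw,\tau,d,K)$.
> 3. Initialize $u\equiv0$. Repeat at most $\lfloor16/\theta^2\rfloor+1$ times:
>    - **Search.** Set $\mathcal L_u\leftarrow$ LocalSearch$(u\circ\Phi,kw,\tau,N,N)$.
>    - **Form candidates.** Draw $\lceil(2/\theta)\ln(1/\delta')\rceil$ values of $\xi$. For each of them and each $S\in\mathcal L_f\cup\mathcal L_u$, form the two functions $g(y)=\pm\chi_S(z(y;\xi))$.
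>    - **Validate.** Estimate $\mathbb E_D[(f-u)g]$ within $\theta/8$ for all candidates. If every estimate is below $3\theta/8$, return $h=\mathbf1[u\ge1/2]$.
>    - **Update.** Otherwise, take a candidate $g$ with the largest estimate. Replace $u$ by $u+\theta g/4$, clipped to $[0,1]$.

To give LocalSearch access to $f\circ\Phi$ or $u\circ\Phi$, we draw an example $y$ and compute $\mathrm{Inv}(y)$. This access is $\eta$-accurate by uniformity, and $\eta$ is small enough for both kinds of call.

**Lemma 7.5 (Radius and running time).** LocalLearn satisfies the radius and time bounds of Theorem 7.1.

*Proof.* Only Step 2 makes membership queries. It changes $O(K\ell)$ bits of a seed that generates an example. By locality, the queried point is within distance $O(K\ell)$ of that example.

By Theorem 6.1, Step 2 takes time polynomial in $n$, $\log(1/\delta')$, and $(4/\tau)^{1+\log d/\log K}$. This is within the claimed bound. In the searches on $u\circ\Phi$, the exponent $\log d/\log K$ is replaced by $\log N/\log N=1$. These searches make no membership queries, since we can evaluate $u$ by replaying its $O(1/\theta^2)$ updates. All remaining work is polynomial in $n$, $1/\theta$, $\log(1/\delta)$, and the list sizes. ∎

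### 7.3 Correctness of LocalLearn

We first check the tail assumption needed in Step 2. We then show that the two lists contain every large discrepancy between $f$ and $u$, and that small discrepancies imply small error.

A term is satisfied only if none of its variables is forced to the wrong sign. Thus, under the ideal law, for every $j$,
$$
\Pr[\Phi(\omega,z)\text{ satisfies a term of }f\text{ of width greater than }j]\le s\,e^{-j/2^k}. \tag{2}
$$
Under $D$, the corresponding probability is larger by at most $\eta$.

**Claim 7.6 (Concentration in the seed).** $\sum_{|S|>d}\mu_{f\circ\Phi}(S)\le\tau/8$.

*Proof.* Let $f'$ retain the terms of width at most $w'$. By (2), the squared $L_2$ distance between $f\circ\Phi$ and $f'\circ\Phi$ under the ideal law is at most $\tau/32$.

For each $\omega$, a retained term becomes a function of at most $bw'$ seed bits. Hence $f'(\Phi(\omega,\cdot))$ has a DNF of width at most $bw'$. By Fact 5.4, its Fourier weight above degree $d$ is at most $\tau/32$. Parseval's identity and the inequality $(a+a')^2\le2a^2+2a'^2$ bound the desired sum by $2(\tau/32)+2(\tau/32)$. ∎

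The searches on $u\circ\Phi$ satisfy the tail assumption trivially, since no set has more than $N$ elements. For a function $g$ on $\{\pm1\}^n$, define
$$
\langle g,S\rangle=\mathbb E_{y\sim D,\,\xi}\big[g(y)\chi_S(z(y;\xi))\big].
$$

**Claim 7.7 (Large discrepancies are listed).** Suppose that both searches succeed. If $|S|\le kw$ and $|\langle f-u,S\rangle|>\theta$, then $S\in\mathcal L_f\cup\mathcal L_u$.

*Proof.* Some $g\in\{f,u\}$ has $|\langle g,S\rangle|>\theta/2$. Put $G=g\circ\Phi$. By uniformity,
$$
\big|\mathbb E_\omega\widehat{G_\omega}(S)\big|\ge\theta/2-2\eta\ge\theta/4.
$$
Jensen's inequality gives $\mu_G(S)\ge\tau$, so Theorem 6.1 applies. ∎

**Claim 7.8 (Small discrepancies imply small error).** Let $u$ take values in $[0,1]$. If $|\langle f-u,S\rangle|\le\theta$ for all $|S|\le kw$, then $\mathbf1[u\ge1/2]$ has error at most $\varepsilon$ under $D$.

*Proof.* Let $T$ be a term of $f$ of width at most $w$. Let $T^*(z)$ indicate that all its variables are forced to their satisfying signs. This is a conjunction of at most $kw$ seed literals, so it has degree at most $kw$ and Fourier $\ell_1$ norm $1$.

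Draw $y\sim D$ and $(\omega,z)=\mathrm{Inv}(y)$. By forcing, $T^*(z)=1$ implies $f(y)=1$. By inversion, $\mathbb E[T^*(z)\mid y]\ge2^{-kw}T(y)$. Therefore
$$
2^{-kw}\,\mathbb E_D[(1-u)T]
\le\mathbb E[(1-u(y))T^*(z)]
=\mathbb E[(f(y)-u(y))T^*(z)]
\le\theta.
$$
Sum over these terms, and apply (2) to the wider ones. This gives
$$
\mathbb E_D[(1-u)f]\le s2^{kw}\theta+\frac\varepsilon{16}+\eta=\frac{3\varepsilon}{32}+\eta.
$$
The assumption for $S=\emptyset$ gives $|\mathbb E_D[u-f]|\le\theta$. Hence
$$
\mathbb E_D|f-u|
=2\,\mathbb E_D[(1-u)f]+\mathbb E_D[u-f]
\le\frac{3\varepsilon}{16}+2\eta+\theta\le\frac\varepsilon2.
$$
Every misclassified point has $|f-u|\ge1/2$, so Markov's inequality finishes the proof. ∎

**Proof of Theorem 7.1.** Suppose that, at the start of a round, some $|S|\le kw$ has $|\langle f-u,S\rangle|>\theta$. Fix one such $S$, and let $\sigma$ be the sign of its discrepancy. As a function of $\xi$, the correlation
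$$
\mathbb E_{y\sim D}\big[(f(y)-u(y))\,\sigma\chi_S(z(y;\xi))\big]
$$
is at most $1$ and has mean greater than $\theta$. It is therefore at least $\theta/2$ with probability at least $\theta/2$. Except with probability $\delta'$, one of the sampled values of $\xi$ attains this bound.

There are two possible failure events before the loop and three in each round. Their total probability is at most $\delta$. Assume that none occurs.

By Claim 7.7, a discrepancy greater than $\theta$ now produces a candidate with estimated correlation at least $3\theta/8$. The algorithm can thus return only when the hypothesis of Claim 7.8 holds. Any returned hypothesis has error at most $\varepsilon$.

It remains to show that the algorithm returns. Each update uses a $\pm1$-valued function $g$ whose true correlation with $f-u$ is at least $\theta/4$. Clipping cannot increase the distance to $f$, so
$$
\mathbb E_D[(f-u_{\mathrm{new}})^2]
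\le\mathbb E_D[(f-u)^2]-\frac\theta2\cdot\frac\theta4+\frac{\theta^2}{16}
=\mathbb E_D[(f-u)^2]-\frac{\theta^2}{16}.
$$
The squared error starts at most $1$, so there are at most $16/\theta^2$ updates. Lemma 7.5 supplies the radius and time bounds. ∎

## 8 Limitations of searching by local weights

With $\tau=2^{-\Theta(L)}$ and $t=L$, Theorem 6.1 uses radius $O(KL)$ and produces $K\cdot2^{O(L)}d^{O(L/\log K)}$ candidates. We show that the factor $d^{\Theta(L/\log K)}$ is necessary if candidates are chosen from local weights alone.

**Theorem 8.1 (Optimality of the tradeoff).** Let $L\ge1$, $K\ge2$, and $d\ge L^2$ be integers. Consider a randomized procedure whose only information about $G:\{\pm1\}^d\to[-1,1]$ is the exact value of every $W(A,Z)$ with $|A|+|Z|\le KL$.

Suppose that, for every $G$, with probability at least $1/2$ its output list contains all $S$ with $|S|\le L$ and $\widehat G(S)^2\ge2^{-22L}$. Then for some $G$ the expected size of the list is at least
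$$
2^{-11L-1}\,d^{\lfloor L/\log K\rfloor/2}.
$$

These functions have no Fourier weight above degree $d$, so they satisfy the tail assumption of Theorem 6.1. Taking $L=\Theta(\log n)$, $d=L^2$, and constant $K$ gives a lower bound of $n^{\Omega(\log\log n)}$.

The proof assigns each point a weakly correlated center, and keeps only the points whose neighbors within distance $KL$ all share that center. Local weights cannot see a sign that depends only on the center. The assignment uses correlated sampling [KT02, Hol07] in its Poisson form [LE18], and the margin argument follows that for exponential-shift decompositions [MPX13].

*Proof.* Put $\rho=1/K$, $j=\lfloor L/\log K\rfloor$, and $\Lambda=e^{6L}$. For each $z\in\{\pm1\}^d$, define a distribution on centers $a\in\{\pm1\}^d$ by
$$
P_z(a)=\prod_{i=1}^d\frac{1+\rho z_ia_i}{2}.
$$
Give each center an independent rate-one Poisson process. For a point $z$, divide the arrival times of each center $a$ by $P_z(a)$, and merge the resulting processes. The merged process has rate one. Its labels are independent draws from $P_z$, and are independent of its times.

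Let $a(z)$ be the first label, and let $t_1<t_2$ be the first two times. Call $z$ *deep* if $t_2>\Lambda t_1$. Since $t_1/t_2$ is uniform in $[0,1]$, this event has probability $1/\Lambda$, independently of $a(z)$. For every set $S$ of size $j$, define
$$
G_S(z)=\mathbf1[z\text{ is deep}]\,\chi_S(a(z)).
$$

**All these functions have the same local weights.** For $\rho\le1/2$, we have $(1+\rho)/(1-\rho)\le e^{3\rho}$. Changing at most $KL$ coordinates of $z$ therefore multiplies each rescaled arrival time by a factor in $[e^{-3L},e^{3L}]$. If $z$ is deep, its first arrival remains first. Thus, whenever $z,z'$ are within distance $KL$,
$$
G_S(z)G_S(z')=\mathbf1[z\text{ and }z'\text{ are deep}].
$$
By Fact 5.2, the weights with $|A|+|Z|\le KL$ do not depend on $S$.

**Many of them have different large coefficients.** Averaging over the Poisson processes,
$$
\mathbb E\big[\widehat{G_S}(S)\big]=\rho^j/\Lambda\ge2^{-L}e^{-6L}\ge2^{-10L}.
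$$
Fix a realization in which the average of $\widehat{G_S}(S)$ over all sets of size $j$ is at least $2^{-10L}$. Each of these coefficients is at most $1$. Hence at least a $2^{-11L}$ fraction of the sets satisfy $\widehat{G_S}(S)\ge2^{-11L}$.

The procedure receives the same input for all the functions $G_S$. On that input it must include each of these sets with probability at least $1/2$. Its expected list size is therefore at least
$$
2^{-11L-1}\binom dj\ge2^{-11L-1}d^{j/2},
$$
where the last inequality uses $j\le L\le\sqrt d$. ∎

## References

[AFK13] P. Awasthi, V. Feldman, and V. Kanade. Learning using local membership queries. *COLT*, 2013. arXiv:1211.0996.

[BDS20] G. Bary-Weisberg, A. Daniely, and S. Shalev-Shwartz. Distribution free learning with local queries. *ALT*, 2020. arXiv:1603.03714.

[BMOS05] N. Bshouty, E. Mossel, R. O'Donnell, and R. Servedio. Learning DNF from random walks. *JCSS*, 2005.

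[BMS08] G. Bresler, E. Mossel, and A. Sly. Reconstruction of Markov random fields from samples: Some observations and algorithms. *RANDOM*, 2008.

[CGMV26] G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

[Fel12] V. Feldman. Learning DNF expressions from Fourier spectrum. *COLT*, 2012. arXiv:1203.0594.

[FYYZ26] W. Feng, X. Yang, Y. Yu, and Y. Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.

[GL89] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[HK25] M. Heidari and R. Khardon. Learning DNF through generalized Fourier representations. arXiv:2506.01075, 2025.

[Hol07] T. Holenstein. Parallel repetition: Simplifications and the no-signaling case. *STOC*, 2007.

[Jac97] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*, 1997.

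[KM93] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.

[KST09] A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.

[KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *JACM*, 2002.

[LE18] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

[Man95] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *JCSS*, 1995.

[MPX13] G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[TTV09] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

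[Val84] L. Valiant. A theory of the learnable. *CACM*, 1984.

[Ver90] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. *COLT*, 1990.
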